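\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1}\par\nopagebreak\smallskip}{\hfill$\Box$\par\medskip}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{From Frequency-wise Directed Transfer Function Nullity to Granger Influenciability: A Bound Independent of Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nullity of the \textit{directed transfer function} (DTF) is tested one frequency at a time, whereas absence of \textit{Granger influenciability} means nullity at all frequencies. We ask whether a network that is close to each of the former hypotheses is close to the latter. We consider uniformly stable vector autoregressions of fixed order with bounded coefficients, and measure changes in operator norm. The answer is negative for real frequencies and positive once \textit{damped} frequencies are included. If DTF can be nullified at each single point of the closed unit disc by a coefficient change of size $\delta$, then one real change of size $C\delta^{1/250}$ nullifies it everywhere, with $C$ independent of the number $K$ of channels. No conjugate pair of open regions can be left out of the disc, and already at order one the exponent cannot exceed $1/3$. For Gaussian innovations with well conditioned covariance, this gives a test that detects every influence of fixed robustness from $O(K)$ observations. On a simple chain, every valid test of nullity at a real frequency needs exponentially many.
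\end{abstract}

\section{Introduction}
\label{sec:intro}

The \textit{directed transfer function} (DTF) \cite{KB} describes whether a signal that enters one structure of a network arrives at another, by whatever route. Its companion, \textit{partial directed coherence} (PDC) \cite{BS}, describes immediate links only. Baccal\'a, Takahashi and Sameshima \cite{BTS} attach to them the notions of Granger \textit{influenciability} and Granger \textit{connectivity}, and obtain the asymptotic null law of the main DTF variants at a given frequency. Related frequency-wise tests appear in \cite{Eichler,Reiter}.

Influenciability, however, is a property of a pair of channels and not of a frequency. It is absent when DTF vanishes identically. One example in \cite{BTS} shows how little a frequency-wise test may see of it: in a five channel loop, influence along a long route is hard to discern even with 2000 observations. This suggests a question. \textit{Suppose that, for each frequency, a small change of the model makes DTF vanish at that frequency. Does one small change make it vanish at all of them?} If so, the frequency-wise hypotheses hold all the evidence for influence that there is, up to a loss in the meaning of `small'. For PDC the answer is an immediate yes. For DTF the null hypotheses are nonlinear, and the changes that serve different frequencies may be unrelated.

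We show that the answer is no for the usual frequencies, and yes if exponentially damped oscillations are also admitted. The main point is that the loss does not depend on the number of channels: it is a fixed power, for stable models of given order and given bounds. This is a local to global principle of a kind that fails in the Frobenius norm and that, in the operator norm, cannot hold with any exponent above $1/3$.

Sec.~\ref{sec:prelim} defines the two distances being compared, and Sec.~\ref{sec:results} states the results. Two examples follow in Sec.~\ref{sec:illustr}. Sec.~\ref{sec:discuss} relates the results to earlier work in matrix analysis and operator theory. The proofs are collected in the Appendix.

\section{Background}
\label{sec:prelim}

Consider the $K$ channel model
\begin{equation}
\label{eq:model}
\mathbf{x}(n)=\sum_{l=1}^{p}\mathbf{A}(l)\mathbf{x}(n-l)+\mathbf{w}(n),
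\end{equation}
with real coefficients $\mathbf{A}=[\mathbf{A}(1)\;\cdots\;\mathbf{A}(p)]$ and white innovations of positive definite covariance $\boldsymbol{\Sigma}_\mathbf{w}$. Put
\[
\mathbf{L}(s)=s^p\mathbf{I}-\sum_{l=1}^p s^{p-l}\mathbf{A}(l),\qquad s\in\mathbb{C}.
\]
At $s=e^{\jj2\pi\lambda}$, where $\jj=\sqrt{-1}$, the transfer matrix is $\mathbf{H}(\lambda)=s^p\mathbf{L}(s)^{-1}$. Norms are Euclidean for vectors and operator norms for matrices. For $B\ge1$, let $\mathcal{M}(p,B)$ be the class of stable models of order $p$, \textit{with any number of channels}, such that $\|\mathbf{A}\|\le B$ and $\|\mathbf{H}(\lambda)\|\le B$ for all $\lambda$.

Fix a source $j$ and a target $i\ne j$. All the DTF variants in \cite{BTS} vanish exactly when $H_{ij}(\lambda)$ does. Let $\mathbf{P}(s)$ be $\mathbf{L}(s)$ without its $j$-th row and $i$-th column. By Cramer's rule, the null hypothesis at frequency $\lambda$ is $\det\mathbf{P}(e^{\jj2\pi\lambda})=0$.

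The equation $\det\mathbf{P}(s)=0$ makes sense for every $s$. It says that some nonzero trajectory $\boldsymbol{\xi}s^n$, driven at channel $j$ alone, is invisible at channel $i$. We call the points $|s|<1$ \textit{damped frequencies}.

A change $\boldsymbol{\Delta}$ of $\mathbf{A}$ alters $\mathbf{L}(s)$ by a matrix of norm at most $\omega(s)\|\boldsymbol{\Delta}\|$, where $\omega(s)^2=\sum_{l=0}^{p-1}|s|^{2l}$. Every such matrix arises if complex changes are allowed. The distance to the null hypothesis at $s$ is therefore the \textit{margin}
\begin{equation}
\label{eq:margin}
d(s)=\frac{\smin(\mathbf{P}(s))}{\omega(s)},\qquad\text{with peak}\quad\delta=\max_{|s|\le1}d(s).
\end{equation}
It is $1$-Lipschitz in $\mathbf{A}$ and satisfies $d(\bar s)=d(s)$. The distance to absence of influenciability is the \textit{influence radius}
\begin{equation}
\label{eq:radius}
D=\min\{\|\boldsymbol{\Delta}\|:\ \boldsymbol{\Delta}\text{ is real and }\det\mathbf{P}\equiv0\text{ for }\mathbf{A}+\boldsymbol{\Delta}\}.
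\end{equation}
Clearly $\delta\le D\le B$. If $D\le1/(2\sqrt pB)$, the minimizing model lies in $\mathcal{M}(p,2B)$.

For PDC, the analogous margin on the unit circle is $|L_{ij}(s)|/\sqrt p$, and the analogous radius is $(\sum_l a_{ij}(l)^2)^{1/2}$. By Parseval's identity, the largest margin and the radius agree within a factor $\sqrt p$.

\section{Result Overview}
\label{sec:results}

\subsection{The Local to Global Bound}

\begin{theorem}
\label{theo:main}
For each $p$ and $B$ there is a constant $C$ such that every model in $\mathcal{M}(p,B)$, whatever its number of channels, satisfies for all $i\ne j$
\begin{equation}
\label{eq:main}
\delta\le D\le C\,\delta^{1/250}.
\end{equation}
\end{theorem}

Thus a robust influence always shows at some single, possibly damped, frequency. The radius $D$ is the value of a nonconvex problem in $pK^2$ unknowns, while $\delta$ only requires scanning a singular value over a disc.

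\subsection{Limits to Improvement}

\begin{theorem}
\label{theo:limits}
\begin{enumerate}
\item[(a)] Let $U\subset\mathbb{C}$ be open, symmetric under conjugation, and meet the closed unit disc. For each $p$ there are $B$ and $\epsilon_0>0$ such that, for every $m\ge1$, some model in $\mathcal{M}(p,B)$ with $K=2m+2$ has $D\ge\epsilon_0$ and $d(s)\le2^{-m}$ for all $s\notin U$.
\item[(b)] There is a sequence of models in $\mathcal{M}(1,5)$ with $0<\delta\to0$ and $D\ge c_0\delta^{1/3}$, for an absolute constant $c_0>0$.
\end{enumerate}
\end{theorem}

Part (a) and Theorem~\ref{theo:main} determine which frequencies have to be examined. For a conjugation symmetric set $F\subset\mathbb{C}$ and a given $p$, smallness of $\sup_Fd$ forces smallness of $D$, uniformly in each class $\mathcal{M}(p,B)$, \textit{if and only if the closure of $F$ contains the unit disc}. Part (b) places the best size-free exponent for $p=1$ between $1/250$ and $1/3$.

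\subsection{Null Hypothesis Test}

Let $\hat d(s)$ be \eqref{eq:margin} computed from the least squares fit of \eqref{eq:model} to $n_s$ time steps.

\begin{corollary}
\label{cor:test}
Consider stationary Gaussian models in $\mathcal{M}(p,B)$ with $B^{-1}\mathbf{I}\preceq\boldsymbol{\Sigma}_\mathbf{w}\preceq B\mathbf{I}$. There are constants $C_1,C_2,C_3$, depending only on $p$ and $B$, with the following property. Let $0<\alpha\le1/2$, suppose that
\[
\tau=C_1\sqrt{(K+\log(1/\alpha))/n_s}\le1,
\]
and let $F$ be a finite $\tau$-net of the closed unit disc. The test that rejects $H_{ij}\equiv0$ when $\max_{s\in F}\hat d(s)>\tau$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $\delta\ge C_2\tau$. In particular, this is so whenever
\[
D\ge\epsilon\quad\text{and}\quad n_s\ge C_3\,\epsilon^{-500}\,(K+\log(1/\alpha)).
\]
\end{corollary}

The test takes $O(n_s/K)$ singular value computations. For fixed $\epsilon$ and $\alpha$, the sample size has the same order in $K$ as is needed for the least squares fit to be unique.

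\section{Illustrations}
\label{sec:illustr}

Both examples have $p=1$ and independent standard Gaussian innovations.

\begin{example}
\label{ex:chain}
\upshape
Consider the chain from $j=1$ to $i=K$,
\[
x_1(n)=w_1(n),\qquad x_{k+1}(n)=a\,x_k(n-1)+w_{k+1}(n),
\]
with $a=1/2$ and $K\ge8$. Here $\mathbf{P}(0)=-a\mathbf{I}$, so $D\ge d(0)=a$. Deleting one link shows that $D=a$. By Corollary~\ref{cor:test}, $O(K)$ observations establish the influence.

Now fix a real frequency $\lambda$ and let $z=e^{-\jj2\pi\lambda}$. The recurrence for Chebyshev polynomials gives $z^{K-2}=uz-u'$, with $u,u'$ real and of modulus at most $K$. Add
\[
a^{K-1}u'\,x_1(n-1)-a^{K-2}u\,x_2(n-1)
\]
to the equation for $x_K(n)$. The new model lies in $\mathcal{M}(1,4)$ and has $H_{K1}(\lambda)=0$.

The first $K-1$ channels have the same law in both models. Conditioning on them bounds the Kullback--Leibler divergence by $\frac34K^2a^{2K-4}$ per observed time point. By Pinsker's inequality, any test of $H_{K1}(\lambda)=0$ that has level $\alpha$ on $\mathcal{M}(1,4)$ has power at most
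\[
\alpha+\sqrt{n_s}\,K\,2^{2-K}
\]
at the chain. The difficulty is thus a property of the hypothesis, and no better choice of statistic or threshold removes it.
\end{example}

\begin{example}
\label{ex:bystanders}
\upshape
Take a chain of $m$ channels with $a=1/4$. Place beside it a population of uncoupled oscillators, that is, a real normal block, whose eigenvalues form a $2^{-m}$-net of the disc $|s|\le1/2$. No link joins the population to the chain.

The matrix $\mathbf{P}(s)$ is block diagonal. The oscillators give $d(s)\le2^{-m}$ for $|s|\le1/2$, and the trial vector $((a/s)^{k-1})_k$ on the chain gives the same for $|s|\ge1/2$. Hence $D\le C2^{-m/250}$ by Theorem~\ref{theo:main}. Arbitrarily weak couplings can silence the chain completely, although disconnecting it means removing a link of weight $1/4$.

In Frobenius norm, however, the cost stays at least $a$. Suppose that $H_{ij}\equiv0$ for $\mathbf{A}+\boldsymbol{\Delta}$. Let $Q$ be the orthogonal projector onto the span of the vectors $(\mathbf{A}+\boldsymbol{\Delta})^ne_j$, $n\ge0$, and let $Q^\perp=\mathbf{I}-Q$. Then $Qe_j=e_j$, $Qe_i=0$ and $Q^\perp\mathbf{A}Q=-Q^\perp\boldsymbol{\Delta}Q$. A trace argument in the manner of \cite{Berger} gives
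\[
\|\boldsymbol{\Delta}\|_F^2\ge\|Q^\perp\mathbf{A}Q\|_F^2-\|Q\mathbf{A}Q^\perp\|_F^2
=\operatorname{tr}Q(\mathbf{A}^T\mathbf{A}-\mathbf{A}\mathbf{A}^T)=a^2,
\]
since the commutator equals $a^2(e_je_j^T-e_ie_i^T)$. So no size-free bound that vanishes with $\delta$ holds in that norm.
\end{example}

\section{Discussion}
\label{sec:discuss}

The two halves of the framework of \cite{BTS} behave differently. Connectivity can be certified on the unit circle. Influenciability, in large networks, requires the disc. The information is carried by the fitted model of order $p$, from which the damped margins are read at no further sampling cost. The test also avoids linearizing the joint null hypothesis, a step that may fail for nonlinear restrictions on autoregressions \cite{DRZ}.

Computing $D$ is a structured case of finding the nearest singular matrix polynomial. For pencils, the elementary lower bound by pointwise singular values is in Byers, He and Mehrmann \cite{BHM}. Subsequent work, surveyed in \cite{NP}, is largely algorithmic; for instance, \cite{GG} enforces singularity at enough points to annihilate the determinant, a number that grows with the dimension. We know of no earlier converse to the pointwise bound whose constants are independent of the dimension. That independence is the substance of Theorem~\ref{theo:main}. The first stage of the proof (Proposition~\ref{prop:small}) gives an estimate of order $K^2\sqrt\delta$, which is void for large networks, and Theorem~\ref{theo:limits}(b) shows that its dimensional factor cannot simply be dropped.

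The closest precedent in substance is the theorem of Apostol, Foia\c{s} and Voiculescu \cite{AFV}. It says that an operator on a separable complex Hilbert space is quasitriangular unless one of its translates is semi-Fredholm of negative index. Proposition~\ref{prop:free} may be viewed as a real, finite dimensional counterpart with a power rate, much as \cite{KS} supplies a rate for Lin's theorem on almost normal matrices. We do not use \cite{AFV}, but the idea of turning abundant eigenvectors into shifts comes from that theory. Other borrowed devices are generic low rank perturbation of singular pencils \cite{HMP}, selection by maximal volume \cite{GE}, conditioning until correlations disappear \cite{RT}, and restoration of companion form \cite{VD}.

Some things are not settled. The exponent $1/250$ reflects the proof, and we do not know whether $1/3$ is attained. The constants are not meant for calibrating tests in practice. The order $p$ is taken as known, and we do not claim that the sample size in Corollary~\ref{cor:test} is minimax.

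\section*{\protect\centering Appendix}
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Propositions}

We write $Q_V$ for the orthogonal projector onto a real subspace $V$, and $Q^\perp=I-Q$. Real spaces and maps are complexified when needed. For any matrix, square or not, $\smin(X)=\min_{\|v\|=1}\|Xv\|$. Given a real square matrix $T$ and real vectors $b,c$, an \textit{$\eta$-cut} of $(T,b,c)$ is a real orthogonal projector $Q$ with
\[
\|Q^\perp TQ\|\le\eta,\qquad\|Q^\perp b\|\le\eta,\qquad\|Qc\|\le\eta.
\]

For a real matrix $Y$, put $\vol(Y)=\det(Y^TY)^{1/2}$ and $\vol(Y|V)=\vol(Q_V^\perp Y)$. The latter does not increase when $V$ grows, and
\[
\vol([Y_1\;Y_2])=\vol(Y_1)\vol(Y_2|\operatorname{range}Y_1).
\]
For a complex vector $v$, put $Y(v)=[\re v\;\;\im v]$. Multiplying $v$ by a unimodular number rotates these columns. Hence, for a given $V$, we may \textit{align} $v$: arrange that $Q_V^\perp\re v$ and $Q_V^\perp\im v$ are orthogonal, with lengths equal to the singular values $\sigma_1\ge\sigma_2$ of $Q_V^\perp Y(v)$.

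The letter $C$ denotes varying constants that depend only on $\beta$, or on $p$ and $B$, and never on a dimension.

\subsection{Cuts in Systems of Moderate Dimension}

\begin{lemma}
\label{lemma:ball}
Let $\Theta$ be a nonzero polynomial on $\mathbb{C}^N$ of degree at most $\nu$, where $\nu\ge1$. There is a real point $z_0$ with $\|z_0\|\le4$ such that $\Theta$ has no zero in the complex ball $\|z-z_0\|<1/(18\nu)$.
\end{lemma}

\begin{proof}
Let $z_0$ maximize $|\Theta(z)|(1+\|z\|^2)^{-\nu}$ over $\mathbb{R}^N$, with maximum $\mu>0$. On the real unit ball, $|\Theta|\le2^\nu\mu$. If $\|z_0\|>1$, the Bernstein--Chebyshev growth bound on the line through $0$ and $z_0$ gives $|\Theta(z_0)|\le(2\|z_0\|)^\nu2^\nu\mu$. Thus $1+\|z_0\|^2\le4\|z_0\|$, and $\|z_0\|<4$.

Let $a,e$ be real with $\|e\|=1$. For real $t$ we have $1+\|a+te\|^2=|t-\zeta|^2$, where $\im\zeta<0$ and $|\zeta|^2=1+\|a\|^2$. The maximum principle for $\Theta(a+te)/(t-\zeta)^{2\nu}$ in the upper half plane yields
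\[
|\Theta(a+\jj he)|\le\mu\bigl(\sqrt{1+\|a\|^2}+h\bigr)^{2\nu},\qquad h\ge0.
\]
Hence $|\Theta(z)|\le e^{2\sqrt2}|\Theta(z_0)|\le17|\Theta(z_0)|$ for $\|z-z_0\|\le1/\nu$. Schwarz's lemma now gives $|\Theta(z)-\Theta(z_0)|\le18\nu\|z-z_0\||\Theta(z_0)|$ in that ball.
\end{proof}

\begin{proposition}
\label{prop:small}
Let $T\in\mathbb{R}^{m\times m}$ and $b,c\in\mathbb{R}^m$ have norms at most $\beta$, where $\beta\ge1$, and let $0<\delta\le1$. Suppose that for each $|s|\le18\beta$ there are a unit vector $v\in\mathbb{C}^m$ and $u\in\mathbb{C}$ with
\begin{equation}
\label{eq:hyp_small}
\|(s-T)v-ub\|\le\delta,\qquad|c^Tv|\le\delta.
\end{equation}
Then $(T,b,c)$ has a $Cm^2\sqrt\delta$-cut.
\end{proposition}

\begin{proof}
For $m=1$ take $Q=I$, so let $m\ge2$. Changing $T$ by at most $\delta$ within the ball of radius $\beta$, and doubling $\delta$, we may assume that its eigenvalues are simple.

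\smallskip\noindent\textit{Step 1: feedback.}
Put $T(x,y)=T+by^T+xc^T$. The coefficients of its characteristic polynomial have degree at most two in $(x,y)$. Its discriminant is therefore a nonzero polynomial of degree at most $4m$. By Lemma~\ref{lemma:ball} there are real $x_0,y_0$ of norm at most $4$ such that the eigenvalues are simple throughout the open complex ball of radius $2r$ about $(x_0,y_0)$, where $r=1/(144m)$. Let $T_0=T(x_0,y_0)$, so $\|T_0\|\le9\beta$.

Write $\gap(\zeta)$ for the distance from an eigenvalue $\zeta$ to the nearest other one. A \textit{move} of size $|t|$ adds $te$ to just one of $x$ and $y$, where $e$ is a complex unit vector. Start within $r$ of $(x_0,y_0)$, fix $e$, and let $|t|<r$. Each eigenvalue continues to a holomorphic function $\zeta(t)$.

The characteristic polynomial is affine in $t$, so a number that is a root for two values of $t$ is a root for all. Since roots are simple, $\zeta(t)$ is either constant, or injective and omits the other initial eigenvalues. In the second case, Koebe's one-quarter and growth theorems \cite{Duren} give
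\[
|\zeta(t)-\zeta(0)|\le4\gap(\zeta(0))\frac{|t|/r}{(1-|t|/r)^2}.
\]
Let $\theta=r/32$. A move of size at most $\theta$ shifts each eigenvalue by at most $1/7$ of its gap, and so multiplies each gap by at most $9/7$. Two such moves shift each eigenvalue of $T_0$ by at most $\frac17+\frac9{49}<\frac12$ of its gap.

\smallskip\noindent\textit{Step 2: small residues.}
Fix an eigenvalue $\zeta$ of $T_0$ and a point $s$ with $|s-\zeta|=\gap(\zeta)/2$. Then $|s|\le18\beta$, and $|s-\zeta'|\ge\gap(\zeta')/2$ for every eigenvalue $\zeta'$. So $s$ is not an eigenvalue after at most two moves of size at most $\theta$.

Let $w=(s-T_0)^{-1}b$ and $T_1=T_0+bf^T$, with $\|f\|\le\theta$. The formula for the determinant of a rank one update, applied to a move in $y$ and then to a move in $x$, shows that
\[
\|w\|\le1/\theta,\qquad\|c^T(s-T_1)^{-1}\|\le1/\theta.
\]
Take $v,u$ from \eqref{eq:hyp_small}. Then $(s-T_1)v=u_1b+e_1$, with $u_1=u-y_0^Tv-f^Tv$ and $\|e_1\|\le5\delta$. One of the choices $f=\pm\theta\bar v$ gives $|u_1|\ge\theta$. Applying $c^T(s-T_1)^{-1}$, we get
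\[
|c^T(s-T_1)^{-1}b|\le6\delta/\theta^2.
\]
Since $w=(1-f^Tw)(s-T_1)^{-1}b$, it follows that $|c^Tw|\le12\delta/\theta^2$.

Let $b_\zeta$ be the residue of $(s-T_0)^{-1}b$ at $\zeta$. Integration around the circle gives
\begin{equation}
\label{eq:residue}
b=\sum_\zeta b_\zeta,\qquad T_0b_\zeta=\zeta b_\zeta,\qquad|c^Tb_\zeta|\le6\delta\gap(\zeta)/\theta^2.
\end{equation}

\smallskip\noindent\textit{Step 3: choice of eigenvalues.}
Let $\gamma=\sqrt\delta/\theta$. For real $\zeta$, put $Y_\zeta=b_\zeta$ and $\rho_\zeta=1$, and assign it the weight $\gamma$. For $\im\zeta>0$, put $Y_\zeta=Y(b_\zeta)$ and $\rho_\zeta=\im\zeta/(9\beta)$, and assign it the weight $\gamma^2\rho_\zeta$. In both cases $\gap(\zeta)\le18\beta\rho_\zeta$.

If $V$ is invariant under $T_0$ and $\im\zeta>0$, the singular values of $Q_V^\perp Y_\zeta$ satisfy
\begin{equation}
\label{eq:pair}
\sigma_2\ge\rho_\zeta\sigma_1.
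\end{equation}
Indeed, align $b_\zeta$ and write $Q_V^\perp b_\zeta=u'+\jj u''$. Then $Q_V^\perp T_0u''=(\im\zeta)u'+(\re\zeta)u''$, and so $9\beta\sigma_2\ge(\im\zeta)\sigma_1$.

Choose a set $S$ of eigenvalues with $\im\zeta\ge0$ to maximize $\vol([Y_\zeta]_{\zeta\in S})$ divided by the product of the weights. The empty set has value $1$. Let $V$ be the span of the chosen columns, which is invariant under $T_0$, and let $Q=Q_V$.

Adding an element does not increase the ratio. With \eqref{eq:pair}, this gives $\|Q^\perp Y_\zeta\|\le\gamma$ for $\zeta\notin S$. Hence $\|Q^\perp b\|\le m\gamma$.

Removing an element does not increase it either. With \eqref{eq:pair}, this shows that for $\zeta\in S$ the projection of $Y_\zeta$ off the other chosen columns has least singular value at least $\gamma\rho_\zeta$. So a unit vector $\sum_SY_\zeta a_\zeta$ of $V$ has $\|a_\zeta\|\le1/(\gamma\rho_\zeta)$. By \eqref{eq:residue},
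\[
\|Qc\|\le108\beta m\delta/(\theta^2\gamma).
\]
Both bounds are at most $Cm^2\sqrt\delta$. Finally, $Q^\perp TQ=-Q^\perp by_0^TQ-Q^\perp x_0c^TQ$.
\end{proof}

\subsection{Removing the Dimension}

The next proof replaces a system of arbitrary size by one of dimension about $\epsilon^{-4}$. It changes the matrix by $O(\epsilon)$, yet keeps null vectors that are accurate to a high power of $\epsilon$. Regions of the plane whose null vectors span few dimensions are retained as they are. In the other regions we find many nearly orthogonal eigenvectors and couple them into short chains.

\begin{proposition}
\label{prop:free}
Let $T\in\mathbb{R}^{n\times n}$ with $\|T\|\le\beta$, where $\beta\ge1$. Let $b,c$ be real orthonormal vectors, $E=I-bb^T$ and $\delta>0$. Suppose that for each $|s|\le R:=18(\beta+1)$ there is a unit vector $v(s)\in\mathbb{C}^n$ with
\begin{equation}
\label{eq:hyp_free}
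c^Tv(s)=0,\qquad\|E(s-T)v(s)\|\le\delta.
\end{equation}
Then $(T,b,c)$ has a $C\delta^{1/250}$-cut, with $C$ independent of $n$.
\end{proposition}

\begin{proof}
Let $\epsilon=\delta^{1/250}$. Since $bb^T$ is a $\beta$-cut, we may assume that $\epsilon$ is small in terms of $\beta$. Put
\[
\tau=\epsilon^{40},\qquad\kappa=\tau^2,\qquad\ell=\lceil20\log_2(1/\epsilon)\rceil.
\]
Choose a finite set of \textit{candidates} in $\{|s|\le R,\ \im s\ge\tau\}$ such that each point of the closed upper half disc is within $3\tau$ of one of them. Partition the candidates into $n_0\le C\epsilon^{-2}$ \textit{cells} of diameter at most $\epsilon$. Put $M=80n_0\ell^3$ and $Y_s=Y(v(s))$, so $\|Y_s\|\le1$.

\smallskip\noindent\textit{Step 1: an exact subsystem.}
Among the sets $S$ of candidates with at most $M$ points in each cell, choose one that maximizes
\[
\vol([Y_s]_{s\in S})\,\kappa^{-2|S|}.
\]
Let $V$ be the span of the chosen columns, and let $G=V+\mathbb{R}b$. Then $G\perp c$ and
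\begin{equation}
\label{eq:dimension}
|S|\le80n_0^2\ell^3\le C\epsilon^{-4}\ell^3.
\end{equation}
Call a cell \textit{full} if it contains $M$ points of $S$.

By maximality, for $s\in S$ the volume of $Y_s$ given all the other chosen columns is at least $\kappa^2$. As $\|Y_s\|\le1$, the least singular value of the projected block is also at least $\kappa^2$. Hence
\begin{equation}
\label{eq:coeff}
\Bigl\|\sum_{s\in S}Y_sa_s\Bigr\|=1\quad\Longrightarrow\quad\|a_s\|\le\kappa^{-2}\ \text{ for all }s\in S.
\end{equation}
Let $T_1$ be the real matrix that agrees with $T$ on $V^\perp$ and satisfies $T_1v(s)=Tv(s)+E(s-T)v(s)$ for $s\in S$. Then
\begin{equation}
\label{eq:exact}
E(s-T_1)v(s)=0\quad(s\in S),\qquad\|T_1-T\|\le|S|\delta\kappa^{-2}\le\kappa.
\end{equation}
In particular, $T_1V\subset G$.

By \eqref{eq:coeff} and \eqref{eq:exact}, $\|Q_V^\perp T_1Q_V\|\le C|S|\kappa^{-2}\dist(b,V)$. If $\dist(b,V)\le\kappa^3$, then $Q_V$ is an $\epsilon$-cut and we are done. So assume from now on that
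\begin{equation}
\label{eq:bfar}
\dist(b,V)>\kappa^3.
\end{equation}

Let $W(s)$ be the restriction of $E(s-T_1)$ to $G$, with values in $b^\perp$. We claim that
\begin{equation}
\label{eq:poor}
\smin(W(s))\le C\tau\quad\text{for every candidate $s$ in a cell that is not full.}
\end{equation}
For $s\in S$ this is clear. Otherwise, maximality gives $\vol(Y_s|V)\le\kappa^2$. After alignment, $v(s)=v'+\jj v''$ with $\dist(v'',V)\le\kappa$. Taking imaginary parts in $\|E(s-T_1)v(s)\|\le2\kappa$ shows that
\[
(\im s)v'+(\re s-T_1)v''
\]
lies within $2\kappa$ of $\mathbb{R}b$. The second term lies within $C\kappa$ of $G$, because $T_1V\subset G$. Thus $\dist(v',G)\le C\kappa/\tau=C\tau$, and the trial vector $Q_Gv(s)$ proves \eqref{eq:poor}.

If no cell is full, \eqref{eq:poor} already gives \eqref{eq:everywhere} below with $\tilde T=T_1$, and we go to Step 5.

\smallskip\noindent\textit{Step 2: a nearly orthogonal window.}
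Order the points of $S$ in the full cells in $M$ rounds. In each round, visit the full cells in a fixed order. From each, take the unused point $s$ for which $Y_s$ has the largest volume given all columns taken so far. Let $\pi_a(t)$ be that volume for cell $a$ in round $t$, with $\pi_a(0)=1$. Let $V^t$ be the span of the columns taken in the first $t$ rounds.

Each $\pi_a(t)$ is nonincreasing in $t$ and at least $\kappa^2$. By \eqref{eq:bfar}, the function
\[
\Phi(t)=-\sum_a\log\pi_a(t)-\log\dist(b,V^t)
\]
is a sum of nondecreasing terms, starts at $0$, and never exceeds $(2n_0+3)\log(1/\kappa)\le20n_0\ell$. The rounds form $80n_0\ell^2$ consecutive groups of length $\ell$. So there is a $t$ with
\begin{equation}
\label{eq:plateau}
\Phi(t+\ell)-\Phi(t)\le1/(4\ell).
\end{equation}
The \textit{window} consists of the points taken in rounds $t+1,\dots,t+\ell$. It contains $\ell$ points from each full cell.

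Decompose $G=V_1\oplus V_2\oplus V_3$ orthogonally, with $V_1=V^t$ and $V_1\oplus V_2=V^{t+\ell}$. For $s$ in the window, let $\Pi_s$ be the plane spanned by the columns of $Q_{V_2}Y_s$. The space $V_2$ is the direct sum of these planes. Let $O$ be a matrix formed by juxtaposing orthonormal bases of them.

A window point $s$ of cell $a$ was still available in round $t$, so $\vol(Y_s|V^t)\le\pi_a(t)$. When it was taken, its volume was at least $\pi_a(t+\ell)$. Therefore
\[
\vol(O)\ge\prod_a\bigl(\pi_a(t+\ell)/\pi_a(t)\bigr)^\ell\ge e^{-1/4}.
\]
The columns of $O$ are unit vectors, so the eigenvalues $\mu$ of $O^TO$ satisfy $\sum(\mu-1-\log\mu)=-2\log\vol(O)\le1/2$. Each summand is nonnegative. It follows that
\begin{equation}
\label{eq:frame}
\text{all singular values of $O$ lie in }[1/2,2].
\end{equation}

\smallskip\noindent\textit{Step 3: coupling the window.}
Decompose $b^\perp=U_1\oplus U_2\oplus U_3$ orthogonally, with $U_1=EV^t$ and $U_1\oplus U_2=EV^{t+\ell}$. By \eqref{eq:exact}, $W(s)$ is block upper triangular, with diagonal blocks $W_k(s):V_k\to U_k$. The first two are square, since $b\notin V$.

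Let $\bar E$ be the restriction of $Q_{U_2}$ to $V_2$. For a unit vector $f\in V_2$,
\[
\|\bar Ef\|^2=\dist(f,V^t+\mathbb{R}b)^2\ge1-\frac{\|Q_{V_2}b\|^2}{\dist(b,V^t)^2}=\frac{\dist(b,V^{t+\ell})^2}{\dist(b,V^t)^2}\ge\frac14,
\]
by \eqref{eq:plateau}. Thus $W_2(s)=\bar E(s-N)$ for a real operator $N$ on $V_2$ with $\|N\|\le2(\beta+1)$. By \eqref{eq:exact}, for each window point $s$ the vector $Q_{V_2}v(s)$ is an eigenvector of $N$ with eigenvalue $s$. So $N$ preserves $\Pi_s$ and has the eigenvalues $s,\bar s$ there.

Fix a full cell, with window points $s_1,\dots,s_\ell$. Rescale the corresponding eigenvectors by complex factors so that they take the form
\[
f_k=e_k'+\jj t_ke_k'',\qquad0<t_k\le1,
\]
with $e_k',e_k''$ an orthonormal basis of $\Pi_{s_k}$. Number them so that $t_1\ge\dots\ge t_\ell$. Define
\[
\Gamma e_k'=4\epsilon\,e_{k+1}',\qquad\Gamma e_k''=4\epsilon\,(t_{k+1}/t_k)\,e_{k+1}''\qquad(k<\ell),
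\]
and let $\Gamma$ vanish on the last plane. Doing this in every full cell defines a real operator on $V_2$. It satisfies $\Gamma f_k=4\epsilon f_{k+1}$ for $k<\ell$, and $\|\Gamma\|\le16\epsilon$ by \eqref{eq:frame}. Put
\[
\tilde T=T_1+\bar E\,\Gamma\,Q_{V_2},
\]
and let $\tilde W(s)$ be the restriction of $E(s-\tilde T)$ to $G$. The only block that changes is $W_2(s)$, which becomes $\tilde W_2(s)=\bar E(s-N-\Gamma)$. Also $\|\tilde T-T\|\le17\epsilon$ and $\tilde TV\subset G$.

\smallskip\noindent\textit{Step 4: accurate null vectors at every point.}
We show that
\begin{equation}
\label{eq:everywhere}
\smin(\tilde W(s))\le C\epsilon^{19}\qquad(|s|\le R).
\end{equation}
By conjugation we may assume $\im s\ge0$.

We use two facts about block upper triangular matrices with three diagonal blocks, the first two square, and with norm at most $C$. First, the least singular value is at most that of each diagonal block, because making a diagonal block noninjective makes the whole matrix noninjective. Second, by back substitution, it is at least $C^{-1}$ times the product of the three least singular values. An empty first block is simply omitted.

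Suppose that $s$ is within $\epsilon$ of a full cell. Then $|s-s_k|\le2\epsilon$ for its window points. Put $\alpha_\ell=1$ and $\alpha_{k-1}=\alpha_k(s-s_k)/(4\epsilon)$. We obtain
\[
(s-N-\Gamma)\sum_k\alpha_kf_k=\alpha_1(s-s_1)f_1,\qquad|\alpha_1|\le2^{1-\ell},
\]
while $\|\sum_k\alpha_kf_k\|\ge1/2$ by \eqref{eq:frame}. Hence $\smin(\tilde W_2(s))\le C2^{-\ell}\le C\epsilon^{20}$, and the first fact gives \eqref{eq:everywhere}.

Otherwise, $s$ is at distance at least $\epsilon$ from all window points and from their conjugates. For an invertible $2\times2$ matrix $X$, one has $\|X^{-1}\|=\|X\|/|\det X|$. Applying this on each plane and using \eqref{eq:frame}, we get
\[
\smin(W_2(s))\ge C^{-1}\epsilon^2.
\]
The candidate nearest to $s$ lies in a cell that is not full, so $\smin(W(s))\le C\tau$ by \eqref{eq:poor}. By the second fact, one of $W_1(s)$ and $W_3(s)$ has least singular value at most $C\sqrt\tau/\epsilon=C\epsilon^{19}$. These blocks were not changed, and the first fact again gives \eqref{eq:everywhere}.

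\smallskip\noindent\textit{Step 5: conclusion.}
Let $T_G$ be the compression of $\tilde T$ to $G$. Since $\tilde TV\subset G$, the restriction of $Q_G^\perp\tilde T$ to $G$ has rank at most one. So there is $c_G\in G$ with
\[
\|Q_G^\perp\tilde Tv\|=|c_G^Tv|\qquad(v\in G).
\]
The norms of $T_G$, $b$ and $c_G$ are at most $\beta+1$. By \eqref{eq:everywhere}, the triple $(T_G,b,c_G)$ satisfies \eqref{eq:hyp_small} on $|s|\le18(\beta+1)$, with $C\epsilon^{19}$ in place of $\delta$. By Proposition~\ref{prop:small} and \eqref{eq:dimension}, it has a cut $Q$ with error at most
\[
C(\epsilon^{-4}\ell^3)^2\epsilon^{19/2}\le C\epsilon.
\]
Regard $Q$ as a projector on $\mathbb{R}^n$. Then $Qc=0$, $\|Q^\perp b\|\le C\epsilon$, and
\[
\|Q^\perp TQ\|\le17\epsilon+\|(Q_G-Q)T_GQ\|+\|Qc_G\|\le C\epsilon.
\]
This is the required cut.
\end{proof}

\subsection{Return to the Autoregressive Model}

Let $T$ be the companion matrix of \eqref{eq:model}. Its first block row is $\mathbf{A}$, and it has identity blocks just below the diagonal. Let $b$ be $e_j$ placed in the first block, and let $c$ be $e_i$ placed in the last. Then $b,c$ are orthonormal, $\|T\|\le\beta:=B+1$, and
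\begin{equation}
\label{eq:g}
g(s):=c^T(s-T)^{-1}b=[\mathbf{L}(s)^{-1}]_{ij}.
\end{equation}

\begin{proposition}
\label{prop:restore}
If $(T,b,c)$ has an $\eta$-cut, then $D\le C\eta$.
\end{proposition}

\begin{proof}
Since $D\le B$, we may assume that $\eta$ is small. The vectors $Qb$ and $Q^\perp c$ are orthogonal and lie within $\eta$ of $b$ and $c$. Two plane rotations give an orthogonal matrix $X=I+O(\eta)$ that takes their directions to $b$ and $c$. The matrix $T'=X(T-Q^\perp TQ)X^T$ is within $C\eta$ of $T$. It has an invariant subspace that contains $b$ and is orthogonal to $c$. Thus
\begin{equation}
\label{eq:markov}
c^TT'^kb=0\qquad(k\ge0).
\end{equation}

It remains to restore companion form. Let $J=[0\;\cdots\;0\;\mathbf{I}]$ and $Z=[b\;\;Tb\;\cdots\;T^{p-1}b]$, and let $Z'$ be the same matrix built from $T'$. We have $JZ=[0\;\cdots\;0\;e_j]$. The $j$-th rows of the blocks of $Z$ form a unit triangular $p\times p$ matrix with bounded entries. Hence $Z'$ has a left inverse $Z'^+$ of norm at most $C$. Put
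\[
J'=J+(JZ-JZ')Z'^+.
\]
Then $J'=J+O(\eta)$ and $J'Z'=JZ$. By \eqref{eq:markov}, the $i$-th row of $J'$ is still $c^T$.

Let $\Psi$ have the block rows $J'T'^{p-1},\dots,J'T',J'$, from top to bottom. The same construction with $J$ and $T$ gives the identity, so $\Psi=I+O(\eta)$. Moreover $\Psi b=b$ and $c^T\Psi=c^T$. Each block row of $\Psi T'$ after the first equals the preceding block row of $\Psi$. Therefore $\Psi T'\Psi^{-1}$ is a real companion matrix within $C\eta$ of $T$. It satisfies \eqref{eq:markov}, so its model has $\det\mathbf{P}\equiv0$ by \eqref{eq:g}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
If $\delta=0$, then $\det\mathbf{P}\equiv0$. We may thus assume that $\delta$ is positive and small.

For $|s|\le1$ there is a unit vector $\boldsymbol{\xi}$ with $\xi_i=0$ and
\[
\mathbf{L}(s)\boldsymbol{\xi}=ue_j+e,\qquad\|e\|\le\omega(s)\delta.
\]
The unit vector with blocks $s^{p-1}\boldsymbol{\xi}/\omega(s),\dots,\boldsymbol{\xi}/\omega(s)$ satisfies \eqref{eq:hyp_free}.

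When $|s|=1$, applying $\mathbf{L}(s)^{-1}$ gives $1\le B(|u|+\|e\|)$ and $|ug(s)|\le B\|e\|$. So $|g|\le C\delta$ on the unit circle. By stability and the maximum principle, the same holds outside it.

For $1\le|s|\le18(\beta+1)$, the vector $(s-T)^{-1}b-g(s)c$ is orthogonal to $c$ and has norm at least $C^{-1}$. After normalization it satisfies \eqref{eq:hyp_free} with $C\delta$ in place of $\delta$. Propositions~\ref{prop:free} and~\ref{prop:restore} finish the proof.
\end{proof}

\subsection{Lower Bounds}

Both constructions have order one. Channel $j$ feeds a group of intermediate channels with coefficient matrix $X$ through a vector $b$, and that group feeds channel $i$ through a vector $c$. Channels $i$ and $j$ have no other coefficients. Writing $g(s)=c^T(s-X)^{-1}b$, the trial vector $(1,(s-X)^{-1}b)$ shows that
\begin{equation}
\label{eq:trial}
d(s)\le|g(s)|.
\end{equation}
Below, $Z_m$ is the $m\times m$ lower shift matrix.

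\begin{proof}[Proof of Theorem \ref{theo:limits}(a)]
Choose $s_0$ and $a>0$ such that $U$ contains the disc $|s-s_0|<2a$, with $\im s_0\ge2a$ and $|s_0|+a<1$. Take the real system that becomes, after a unitary change of the intermediate coordinates,
\[
X=(s_0+aZ_m)\oplus(\bar s_0+aZ_m),\qquad b=\tfrac a{\sqrt2}(e_1,e_1),\qquad c=\tfrac a{\sqrt2}(e_m,e_m).
\]
It is a chain of $m$ two-channel oscillators. Since $\|\mathbf{A}\|\le|s_0|+a$, it lies in $\mathcal{M}(1,B)$ with $B=1/(1-|s_0|-a)$. Here
\[
g(s)=\tfrac12a^{m+1}\bigl[(s-s_0)^{-m}+(s-\bar s_0)^{-m}\bigr],
\]
so $d(s)\le2^{-m}$ outside $U$ by \eqref{eq:trial}.

Now suppose that $\|\mathbf{P}(s_0)(\xi,v,v')\|\le1$, where $\xi$ is the source coordinate. The rows of the first block give $\|(\xi/\sqrt2,v_1,\dots,v_{m-1})\|\le1/a$. As $|s_0-\bar s_0|\ge4a$, the second block gives $\|v'\|\le2/(3a)$. The target row then gives $|v_m|\le(\sqrt2+2/3)/a$. Hence $\|(\xi,v,v')\|\le3/a$, and $d(s_0)\ge a/3$.

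Regarding the model as one of order $p$ multiplies $d(s)$ by $|s|^{p-1}/\omega(s)\le1$. So we may take $\epsilon_0=a|s_0|^{p-1}/(3\sqrt p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:limits}(b)]
Let $h=1/(8q)$ for an integer $q\ge2$. Let $\Lambda$ consist of the points $\jj/4+h(k+\jj l)$, $0\le k,l<2q$, and their conjugates. Thus $|\Lambda|=1/(8h^2)$. Give such a point and its conjugate the sign $f=(-1)^{k+l}$, and extend $f$ as a constant to the disc of radius $h/3$ about each point.

Let $N_1$ be a real normal matrix with simple spectrum $\Lambda$. Let $b$ be real, with squared projection $8h^4$ on each eigenspace, and let $c=f(N_1)b$. Then $\|b\|=\|c\|=h$. Put $w=h/200$, choose $\ell$ with $2^{-\ell}\le h^3$, and take
\[
X=N_1\oplus(N_1\otimes I_\ell+wI\otimes Z_\ell).
\]
Extend $b$ and $c$ by zero on the second summand. Then $\|\mathbf{A}\|\le4/5$, so the model lies in $\mathcal{M}(1,5)$.

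\smallskip\noindent\textit{The margin.}
If $|s-\zeta|\le w/2$ for some $\zeta\in\Lambda$, the disconnected block $\zeta+wZ_\ell$ gives $d(s)\le w2^{-\ell}\le h^3$. Otherwise we use \eqref{eq:trial} with
\[
g(s)=8h^4\sum_{\zeta\in\Lambda}\frac{f(\zeta)}{s-\zeta}.
\]
Group the points into $2\times2$ squares. The boundedly many squares within $3h$ of $s$ contribute $O(1/h)$ to the sum. A square at a greater distance $r$ contributes a mixed second difference, of size $O(h^2/r^3)$, and these also add up to $O(1/h)$. Hence $\delta\le Ch^3$.

\smallskip\noindent\textit{The radius.}
Suppose that a change of norm at most $h/200$ makes $\det\mathbf{P}\equiv0$. It turns $X,b,c$ into $N+X',b',c'$, where $N=N_1\oplus(N_1\otimes I_\ell)$ is normal and $\|X'\|\le h/100$. Taking a Schur complement in $\mathbf{P}(s)$ shows that $c'^T(N+X')^kb'=0$ for all $k\ge0$.

For $0\le t\le1$, the spectrum of $N+tX'$ lies within $h/100$ of $\Lambda$. So $F_t=f(N+tX')$ is defined and continuous in $t$, with $F_t^2=I$. As $F_1$ is a polynomial in $N+X'$,
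\begin{equation}
\label{eq:zero}
c'^TF_1b'=0.
\end{equation}

We use the following result \cite{BDK}. If $N_+$ and $N_-$ are normal and their spectra are at distance at least $h$, then $\|Y\|\le(3/h)\|N_+Y-YN_-\|$ for every $Y$.

Split $F_t=F^d+F^o$ into its diagonal and off-diagonal parts with respect to the two eigenspaces of $F_0$. Since $[N,F_t]=-t[X',F_t]$, that result gives $\|F^o\|\le0.06\|F_t\|$. Suppose that $\|F_t-F_0\|\le1/2$. Then $\|F^o\|\le0.09$. The matrix $Y=F_0F^d-I$ has norm at most $1/2$, and $F_t^2=I$ gives $2Y+Y^2=-(F^o)^2$. So $\|Y\|\le0.01$, and in fact $\|F_t-F_0\|\le0.1$. By continuity, this last bound holds up to $t=1$.

Now $c^TF_0b=h^2$, and $b',c'$ are within $h/200$ of $b,c$. Therefore $|c'^TF_1b'-h^2|<h^2/2$, contradicting \eqref{eq:zero}. Thus $D>h/200$. Since $D>0$ implies $\delta>0$, letting $q\to\infty$ completes the proof.
\end{proof}

\subsection{Null Hypothesis Test}

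\begin{proof}[Proof of Corollary \ref{cor:test}]
We first recall a standard bound on the least squares error, as in \cite{BM}. Stack $\mathbf{x}(n-1),\dots,\mathbf{x}(n-p)$ and $\mathbf{w}(n)$ into $\mathbf{z}(n)$. This stationary Gaussian process has spectral density at most $C\mathbf{I}$. So for every unit vector $a$, the covariance matrix of $(a^T\mathbf{z}(n))_{n\le n_s}$ has norm at most $C$.

By the Hanson--Wright inequality \cite{RV}, for $0<t\le1$ the empirical second moment of $a^T\mathbf{z}(n)$ differs from its mean by more than $Ct$ with probability at most $2e^{-n_st^2/C}$. Take a union bound over a $1/4$-net of the sphere with at most $9^{K(p+1)}$ points. With probability at least $1-\alpha$, the empirical covariance of $\mathbf{z}$ is then within $C\tau/C_1$ of the true one.

The regressors are uncorrelated with $\mathbf{w}(n)$. Their covariance is at least $B^{-1}(1+\sqrt pB)^{-2}\mathbf{I}$, a lower bound for the spectral density of $\mathbf{x}$. For $C_1$ large enough, the normal equations therefore give $\|\hat{\mathbf{A}}-\mathbf{A}\|\le\tau$ on this event. Hence $|\hat d(s)-d(s)|\le\tau$ for all $s$.

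Under the null hypothesis $d\equiv0$, which proves the level. In general $d$ is $C$-Lipschitz on the unit disc, so $\max_F\hat d\ge\delta-(C+1)\tau$. This proves the power statement with $C_2=C+3$. Finally, $D\ge\epsilon$ implies $\delta\ge(\epsilon/C)^{250}$ by Theorem~\ref{theo:main}.
\end{proof}

\end{document}
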